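# Neural Network Tests for Neglected Nonlinearity Have at Most Three Blind Biases Unless the Activation Is Periodic up to a Polynomial

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks, hard-wired bias, quasi-likelihood ratio test, consistency, universal approximation, gap series

## Abstract

The quasi-likelihood ratio (QLR) test of Cho, Ishida, and White (2011) uses a hidden unit whose bias is fixed in advance. Call a bias *blind* if networks whose hidden units all share it are not universal approximators. For analytic activations, these are exactly the biases at which the test is inconsistent. The standard argument shows only that a non-polynomial analytic activation has at most countably many blind biases. We determine every set of blind biases that can occur. Unless the activation is a polynomial plus a periodic function, there are at most three, and if there are three they are equally spaced. In the periodic case they form an arithmetic progression or are absent. Each of these possibilities is attained. The same classification holds for all continuous non-polynomial activations of polynomial growth, with unrestricted weights. The proof extends Rényi's theorem on gap series from two centers to any finite number of centers.

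## 1 Introduction

Tests for neglected nonlinearity based on artificial neural networks (ANNs) owe their power to universal approximation. Networks with one hidden layer and a continuous non-polynomial activation $\Psi$ approximate every continuous function on a compact set (Leshno, Lin, Pinkus, and Schocken, 1993). Any neglected nonlinearity must therefore be correlated with some hidden unit. Bierens (1990) and Stinchcombe and White (1998) construct consistent specification tests in this way.

Cho, Ishida, and White (2011, CIW hereafter) study a QLR test whose hidden unit is $\Psi(c+\mathbf X_t'\boldsymbol\delta)$, with a hard-wired bias $c$. They derive its null distribution when $\Psi''(c)\neq0$, and White and Cho (2012) pursue the higher-order expansions needed otherwise. CIW remark that the value of $c$ has no bearing on the test's ability to detect arbitrary nonlinearity.

That remark needs qualification. The logistic function with $c=0$ is a constant plus an odd function, so it misses even alternatives when the predictors are symmetric. Leshno et al. (1993) already stress that biases cannot simply be dropped. We therefore ask: **for a given activation, how many hard-wired biases can fail, and where can they lie?**

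The closest results we know are those of Hornik (1993), who shows that one suitable bias suffices for an analytic activation, and those surveyed by Pinkus (1999, section 3). The method is to differentiate with respect to the weights at zero, and it succeeds at every $c$ where no derivative of $\Psi$ vanishes. This leaves a countable set undecided, and that set can be dense. For the normal cumulative distribution function (CDF), it contains every zero of every Hermite polynomial.

We show that the set of biases that actually fail is very rigid. If $\Psi$ is not a polynomial plus a periodic function, it has at most three points, and three points must be equally spaced. The bound is attained by a series of Bernoulli polynomials. The result covers every activation allowed by CIW. It also covers every continuous non-polynomial activation of polynomial growth, for which differentiation is unavailable.

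The difficulty is that a bias can fail without being a center of symmetry. It is enough that the even or odd part of $\Psi$ about $c$ have a sparse Taylor series. To compare different biases, we prove that sparse series with distinct centers are linearly independent modulo polynomials. For two centers, this was conjectured by Pólya and proved by Rényi (1956). Our problem requires six centers, and we prove the result for any finite number. García-Marco and Koiran (2017) give a related result for finite sums of shifted powers.

Section 2 relates the bias to the power of the QLR test and states the independence theorem and the classification. Section 3 treats standard activations and shows that the classification is sharp. Section 4 concludes. All proofs are in the Appendix.

## 2 The DGP, the Model, and Its Blind Biases

Our condition on the data generating process (DGP) is the following.

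**Assumption A1 (DGP):** *$\{(Y_t,\mathbf X_t')'\in\mathbb R^{1+k}\}$ is strictly stationary and ergodic, $E[Y_t^2]<\infty$, $\mathbf X_t$ is bounded, and $E[\mathbf Z_t\mathbf Z_t']$ is nonsingular, where $\mathbf Z_t:=(1,\mathbf X_t')'$.*

We consider two classes of activations $\Psi:\mathbb R\to\mathbb R$ and weight spaces $\boldsymbol\Delta$. The first contains those of CIW. The second allows kinks, or no smoothness at all.

**Assumption A2 (Analytic Model):** *$\Psi$ is real analytic and not a polynomial; $\boldsymbol\Delta\subset\mathbb R^k$ is compact and convex, with $\mathbf 0\in\operatorname{int}(\boldsymbol\Delta)$.*

**Assumption A2′ (Continuous Model):** *$\Psi$ is continuous and not a polynomial; $|\Psi(x)|\le C(1+|x|)^A$ for some $C$ and $A$; and $\boldsymbol\Delta=\mathbb R^k$.*

The null $\mathcal H_0$ is that $E[Y_t|\mathbf X_t]$ is affine in $\mathbf X_t$, and $\mathcal H_1$ is its negation. For a given bias $c$, the statistic is

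$$QLR_n(c):=n\{1-\hat\sigma^2_{n,A}(c)/\hat\sigma^2_{n,0}\},$$

where $\hat\sigma^2_{n,0}$ is the mean squared residual from regressing $Y_t$ on $\mathbf Z_t$, and

$$\hat\sigma^2_{n,A}(c):=\inf_{\boldsymbol\delta\in\boldsymbol\Delta}\ \min_{\alpha,\boldsymbol\beta,\lambda}\ \frac1n\sum_{t=1}^n\{Y_t-\alpha-\mathbf X_t'\boldsymbol\beta-\lambda\Psi(c+\mathbf X_t'\boldsymbol\delta)\}^2 .$$

The linear coefficients are unrestricted, as in CIW's eq. (5).

Let $\mathcal N_c$ be the linear span of the affine functions and the functions $\mathbf x\mapsto\Psi(c+\mathbf x'\boldsymbol\delta)$, $\boldsymbol\delta\in\boldsymbol\Delta$. We call $c$ *revealing* if $\mathcal N_c$ is dense in $C(K)$ for every compact $K\subset\mathbb R^k$, and *blind* otherwise. The set of blind biases is denoted $\mathcal B(\Psi)$.

### 2.1 Power of the QLR Test at a Given Bias

For $\varepsilon=\pm1$, define

$$\Psi_c^\varepsilon(x):=\Psi(c+x)+\varepsilon\Psi(c-x).$$

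We call $c$ a *center of symmetry* if $\Psi_c^+$ or $\Psi_c^-$ is a polynomial.

A finite signed measure $\mu$ on $(0,1]$ *annihilates* $g$ if

$$\int g(hx)\,\mu(dx)=0\quad\text{for all }h>0 .$$

Let $\mathcal D$ be the class of continuous functions on $[0,\infty)$ that are annihilated by some $\mu\ne0$. A function on $\mathbb R$ is said to be in $\mathcal D$ if its restriction to $[0,\infty)$ is.

**Lemma 1.**

(i) *$\mathcal D$ is a vector space containing the polynomials.*

(ii) *Given A2 or A2′, $c$ is blind if and only if $\Psi_c^+\in\mathcal D$ or $\Psi_c^-\in\mathcal D$.*

(iii) *A real analytic $g$ on $\mathbb R$ is in $\mathcal D$ if and only if $\sum_{j\ge1:\,g^{(j)}(0)\ne0}1/j<\infty$. Such a $g$ is entire, and it is a polynomial if it has polynomial growth.*

This lemma combines the duality argument of Cybenko (1989) with the theorems of Müntz and Fabry. It is preparatory, and we claim no novelty for it. It shows that $\mathcal B(\Psi)$ depends on neither $k$ nor $\boldsymbol\Delta$. The next result gives the statistical meaning of this set.

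**Theorem 1.**

(i) *Given A1, A2 or A2′, and $\mathcal H_1$, if $c$ is revealing, then $\liminf_n n^{-1}QLR_n(c)>0$ a.s.*

(ii) *Given A2, suppose $c$ is blind. Then there are a compactly supported distribution $P$ with a Lebesgue density and a function $g:\mathbb R^k\to\{-1,1\}$, not $P$-a.s. affine, with the following property. If $\mathbf X_t\sim$ IID $P$ and, independently, $U_t\sim$ IID $N(0,\sigma^2)$ with $\sigma>0$, then $QLR_n(c)$ has the same limit distribution under $Y_t=g(\mathbf X_t)+U_t$ as under $Y_t=U_t$.*

Thus, at a blind bias the asymptotic power can equal the level, even when the neglected nonlinearity accounts for nearly all the variance of $Y_t$.

### 2.2 Linear Independence across Distinct Centers

Lemma 1 treats one bias at a time. To count blind biases, we need to know how membership in $\mathcal D$ behaves under translation.

An entire function $g$ has *Fabry gaps* if $\{j:g^{(j)}(0)\neq0\}$ has density zero in the integers. By Lemma 1(iii), every real analytic function in $\mathcal D$ has Fabry gaps.

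**Theorem 2.** *Let $\tau_1,\dots,\tau_m$ be distinct.*

(i) *Suppose $\tau_j\in\mathbb C$ and each $g_j$ is entire with Fabry gaps. If $\sum_j g_j(z-\tau_j)\equiv0$, then each $g_j$ is a polynomial.*

(ii) *Suppose $\tau_j\in\mathbb R$ and each $g_j\in\mathcal D$ has polynomial growth. If $\sum_jg_j(x-\tau_j)=0$ for all large $x$, then each $g_j$ is a polynomial on $[0,\infty)$.*

The case $m=2$ of part (i) is due to Rényi (1956). For general $m$, we draw one circle about each center so that every circle passes through the interior of all the other discs. After sufficiently many differentiations, each series is much smaller inside its disc than near any given point of its circle. Each term then has to be much smaller than one of the others, which is impossible unless all vanish.

Part (ii) needs a different argument, because $\mathcal D$ contains fractional powers and nowhere differentiable self-similar functions. There we continue a Mellin transform analytically and apply Liouville's theorem.

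### 2.3 The Set of Blind Biases

Any three biases are linked by an identity from which $\Psi$ itself drops out. Let $a<b<c$, choose signs $\varepsilon_a,\varepsilon_b,\varepsilon_c$, and write $f_a:=\Psi_a^{\varepsilon_a}$, and similarly for $b$ and $c$. With $p:=b-a$ and $q:=c-b$,

$$\begin{aligned}
&\varepsilon_cf_a(x-q)-\varepsilon_bf_a(x+q)+\varepsilon_bf_c(x-p)-\varepsilon_af_c(x+p)\\
&\qquad+\varepsilon_af_b(x+p+q)-\varepsilon_cf_b(x-p-q)=0 .
\end{aligned}\tag{1}$$

Indeed, the twelve values of $\Psi$ cancel in pairs, because $a-q=b-p-q$, $a+q=c-p$, and $c+p=b+p+q$. Applying Theorem 2 to (1) gives the following.

**Lemma 2.** *Given A2 or A2′, suppose $a<b<c$ and $f_a,f_b,f_c\in\mathcal D$. Then $f_b$ is a polynomial on $\mathbb R$. If $b\ne(a+c)/2$, so are $f_a$ and $f_c$.*

In particular, a blind bias lying between two others must be a center of symmetry. This leads to our main result.

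**Theorem 3.** *Given A2 or A2′,*

(i) *if $\Psi$ is not the sum of a polynomial and a periodic function, then $\mathcal B(\Psi)$ has at most three elements, and if it has three, they are equally spaced;*

(ii) *if $\Psi$ is the sum of a polynomial and a function with least period $T$, then $\mathcal B(\Psi)$ is empty, or equals $c+(T/2)\mathbb Z$ or $c+(T/4)\mathbb Z$ for some $c$.*

Two consequences are useful in choosing a bias.

**Corollary 1.**

(i) *Given A2 or A2′, at least one of the biases $0$, $1$, and $\sqrt2$ is revealing on its own.*

(ii) *Given A2, if $\Psi$ has polynomial growth, then its blind biases are exactly its centers of symmetry. There is at most one unless $\Psi$ is a polynomial plus a periodic function.*

## 3 Examples and Sharpness

### 3.1 Standard Activations

Table 1 lists the blind biases of some familiar activations.

**Table 1: Blind Biases**

| Activation | $\mathcal B(\Psi)$ |
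|---|---|
| $\exp$ | $\emptyset$ |
| logistic CDF, normal CDF, $\tanh$, $\arctan$ | $\{0\}$ |
| softplus, GELU, antiderivative of a Student $t$ CDF | $\{0\}$ |
| $\sin x$ | $(\pi/2)\mathbb Z$ |
| $\cos x+\cos 2x$ | $\pi\mathbb Z$ |
| $\cos x+\cos(2x+1)$ | $\emptyset$ |

The first row follows from Lemma 1 and the others from Corollary 1(ii). In the second row $\Psi_0^+$ is constant, and in the third $\Psi_0^-(x)=x$. In both rows, $\Psi''$ tends to zero at infinity without vanishing identically, so $\Psi$ is not a polynomial plus a periodic function.

The condition $\Psi''(c)\ne0$, which CIW use for the null distribution, is neither sufficient nor necessary for consistency. The Student $t$ antiderivatives that they suggest satisfy it at the blind bias $c=0$. The GELU violates it at the revealing biases $c=\pm\sqrt2$.

### 3.2 Activations with Two or Three Blind Biases

Let $B_r$ and $E_r$ be the Bernoulli and Euler polynomials, let $r_j:=2^j$, and define

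$$F(x):=\sum_{j\ge2}\frac{B_{r_j}(x)}{(r_j!)^2},\qquad G(x):=\sum_{j\ge2}\frac{E_{r_j+1}(x)}{((r_j+1)!)^2}.$$

**Theorem 4.** *$F$ and $G$ are entire, $\mathcal B(F)=\{0,\tfrac12,1\}$, and $\mathcal B(F+G)=\{0,1\}$. Consequently, a subset of $\mathbb R$ equals $\mathcal B(\Psi)$ for some $\Psi$ satisfying A2 if and only if it has at most two points, consists of three equally spaced points, or is a two-sided infinite arithmetic progression.*

The bound three is also attained under A2′. The piecewise linear activation

$$\Psi(x)=\sum_{j\ge1}(x-j)_+-\sum_{j\ge0}(-x-j)_+$$

has $\Psi_0^+(x)=-|x|$, $\Psi_{1/2}^+=0$, and $\Psi_1^+(x)=|x|$. It behaves like $x|x|/2$ at infinity, so it is not a polynomial plus a periodic function. Its blind set is therefore $\{0,\frac12,1\}$.

## 4 Conclusion

Hard-wiring the bias of an ANN test can destroy its consistency, but only at very few values. For activations that are analytic or of polynomial growth, the blind biases form a set of at most three points or an arithmetic progression. The same statement describes the shared biases at which universal approximation fails. For the standard sigmoids and smoothed rectifiers in Table 1, the only blind bias is zero.

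Our arguments do not cover continuous activations that are both non-analytic and of faster than polynomial growth. We do not know whether Theorem 3 holds for them.

## Appendix: Proofs

We use four classical facts.

* **Blaschke's condition** (Rudin, 1987, theorem 15.23). If a nonzero bounded analytic function on $\operatorname{Re}s>0$ vanishes on a set $S$ of positive integers, then $\sum_{j\in S}1/j<\infty$.
* **Müntz's theorem** (Rudin, 1987, theorem 15.26). If $\sum_{\ell\in S}1/\ell<\infty$ and $j\geq1$ is not in $S$, then $x^j$ is not in the closed span of $1$ and $\{x^\ell:\ell\in S\}$ in $C[0,1]$.
* **Fabry's theorem** (see Pólya, 1942, theorem I). A power series whose exponents have density zero cannot be continued analytically across any point of its circle of convergence.
* **Boundary of the spectrum** (Engel and Nagel, 2000, proposition IV.1.10). Every boundary point of the spectrum of a closed operator on a Banach space is an approximate eigenvalue.

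For a finite signed measure $\mu$ on $(0,1]$, let $\hat\mu(s):=\int x^s\mu(dx)$. This function is bounded and continuous on $\operatorname{Re}s\ge0$ and analytic in the interior. By the Weierstrass approximation theorem, it vanishes identically only if $\mu=0$.

**Proof of Lemma 1:** (i) If $\mu,\mu'\neq0$, the image of $\mu\otimes\mu'$ under $(x,y)\mapsto xy$ has transform $\hat\mu\hat\mu'\not\equiv0$. By Fubini's theorem, it annihilates every function annihilated by $\mu$ or by $\mu'$. Hence $\mathcal D$ is a vector space. It contains $g(x)=x^j$, because $g(h)-2^jg(h/2)=0$.

(ii) By the Hahn–Banach and Riesz theorems, $c$ is blind if and only if some nonzero, compactly supported, finite signed measure $\nu$ is orthogonal to $\mathcal N_c$. Under A2, the integral $\int\Psi(c+\mathbf x'\boldsymbol\delta)\,d\nu$ is real analytic in $\boldsymbol\delta$. Under either assumption, it therefore vanishes for all $\boldsymbol\delta\in\mathbb R^k$.

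Suppose such a $\nu$ exists. Its Fourier transform is not identically zero, so its image $\nu_{\mathbf d}$ under some map $\mathbf x\mapsto\mathbf x'\mathbf d$ is nonzero. Scale $\mathbf d$ so that $\nu_{\mathbf d}$ is supported in $[-1,1]$. Let $\mu_+$ and $\mu_-$ be the restrictions to $(0,1]$ of $\nu_{\mathbf d}$ and of its mirror image. As $\nu_{\mathbf d}$ has total mass zero, it is not concentrated at the origin. Hence $\mu:=\mu_++\varepsilon\mu_-\ne0$ for some sign $\varepsilon$.

The function $g:=\Psi_c^\varepsilon-\Psi_c^\varepsilon(0)$ satisfies $g(0)=0$ and $g(-x)=\varepsilon g(x)$. Therefore

$$\int g(hx)\,\mu(dx)=\int g(hy)\,\nu_{\mathbf d}(dy)=0,$$

and $\Psi_c^\varepsilon\in\mathcal D$ by (i).

Conversely, let $\Psi_c^\varepsilon\in\mathcal D$. By the proof of (i), a single $\mu\ne0$ annihilates $\Psi_c^\varepsilon$, $1$, and $x$. Let $\nu_1$ be $\mu$ plus $\varepsilon$ times its mirror image. Then $\nu_1$ is orthogonal to $1$, $y$, and $\Psi(c+hy)$ for every real $h$.

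Let $\mathbf V$ be uniform on $[1,2]^k$, and let $\nu$ be the image of $\nu_1\otimes\operatorname{law}(\mathbf V)$ under $(y,\mathbf v)\mapsto y\mathbf v$. This measure has compact support and is orthogonal to $\mathcal N_c$. It is nonzero, because $\int_{x_1>0}x_1^s\,d\nu=\hat\mu(s)E[V_1^s]$ for $s>0$. Thus $c$ is blind. For later use, note that $\nu$ is absolutely continuous, since $\nu_1$ has no mass at zero.

(iii) Let $S:=\{j\ge1:g^{(j)}(0)\ne0\}$. If $\mu$ annihilates $g$, differentiating at $h=0$ gives $\hat\mu(j)=0$ for $j\in S$. Blaschke's condition gives $\sum_{j\in S}1/j<\infty$.

Conversely, suppose this sum is finite, so that $S$ has density zero. The Taylor series of $g$ continues analytically along the whole positive axis. By Fabry's theorem, $g$ is entire.

For each $j\geq1$, Müntz's theorem provides a measure $\mu_j$ on $[0,1]$ with $\int x^jd\mu_j=1$ that is orthogonal to $1$ and to $x^\ell$ for $\ell\in S\setminus\{j\}$. Then

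$$\int\{g(hx)-g(0)\}\,\mu_j(dx)=g^{(j)}(0)h^j/j! .$$

Taking $j\notin S$ and restricting $\mu_j$ to $(0,1]$ shows that $g-g(0)\in\mathcal D$, so $g\in\mathcal D$. If $|g(x)|\le C(1+|x|)^A$, letting $h\to\infty$ shows that $g^{(j)}(0)=0$ for $j>A$. ■

**Proof of Theorem 1:** (i) Let $e_t$ be the residual from the population projection of $Y_t$ on $\mathbf Z_t$. Under $\mathcal H_1$, the measure $K\mapsto E[e_t1\{\mathbf X_t\in K\}]$ is nonzero, compactly supported, and orthogonal to the affine functions. As $c$ is revealing, $E[e_t\Psi(c+\mathbf X_t'\boldsymbol\delta)]\neq0$ for some $\boldsymbol\delta\in\boldsymbol\Delta$. For a suitable $\lambda$, the ergodic theorem gives

$$\limsup_n\hat\sigma^2_{n,A}(c)\le E[\{e_t-\lambda\Psi(c+\mathbf X_t'\boldsymbol\delta)\}^2]<E[e_t^2]=\lim_n\hat\sigma^2_{n,0}\quad\text{a.s.}$$

(ii) Normalize the absolutely continuous measure $\nu$ constructed above so that $P:=|\nu|$ is a probability, and let $g:=d\nu/dP\in\{-1,1\}$. Since $g$ is orthogonal to the affine functions, it is not affine. Under both DGPs, $E[Y_tf(\mathbf X_t)]=0$ for all $f\in\mathcal N_c$. Also, $E[Y_t^2|\mathbf X_t]$ is a constant $v$, equal to $1+\sigma^2$ or $\sigma^2$.

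We use CIW's distance and direction parameterization. Write

$$\Psi(c+z)-\Psi(c)-\Psi'(c)z=z^\kappa R(z),$$

where $\kappa\ge2$, $R$ is analytic, and $R(0)\neq0$. On the compact set $\Theta:=\{(h,\mathbf d):h\ge0,\ \|\mathbf d\|=1,\ h\mathbf d\in\boldsymbol\Delta\}$, define

$$\phi_\theta(\mathbf x):=(\mathbf x'\mathbf d)^\kappa R(h\mathbf x'\mathbf d),\qquad\theta=(h,\mathbf d).$$

Let $\phi^*_\theta$ be its residual after $L^2(P)$ projection on the affine functions. Each $\phi_\theta$ is analytic and not affine, and $P$ has a density. Hence $s_\theta^2:=E[\phi_\theta^*(\mathbf X_t)^2]$ is positive, and by continuity it is bounded away from zero. Further, $E[Y_t\phi_\theta^*(\mathbf X_t)]=0$ for $h>0$, and by continuity for $h=0$.

Let $\mathbf M$ be the residual projection matrix for the regressors $\mathbf Z_t$, and let $\boldsymbol\phi_\theta^*$ and $\mathbf Y$ be the sample vectors. Then

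$$QLR_n(c)=\sup_{\theta\in\Theta:\,h>0}\frac{(\boldsymbol\phi_\theta^{*\prime}\mathbf M\mathbf Y)^2}{\hat\sigma^2_{n,0}\,\boldsymbol\phi_\theta^{*\prime}\mathbf M\boldsymbol\phi^*_\theta}.$$

On the support of $P$, $\phi_\theta^*$ is uniformly bounded and uniformly Lipschitz in $\theta$. The classes $\{Y\phi^*_\theta\}$, $\{\mathbf Z\phi^*_\theta\}$, and $\{\phi_\theta^{*2}\}$ are therefore Donsker (van der Vaart, 1998, example 19.7). Uniformly in $\theta$,

$$n^{-1/2}\boldsymbol\phi_\theta^{*\prime}\mathbf M\mathbf Y=n^{-1/2}\sum_{t=1}^nY_t\phi^*_\theta(\mathbf X_t)+o_{\mathbb P}(1),\qquad n^{-1}\boldsymbol\phi_\theta^{*\prime}\mathbf M\boldsymbol\phi^*_\theta=s_\theta^2+o_{\mathbb P}(1).$$

Since $\hat\sigma^2_{n,0}\to v$, we obtain $QLR_n(c)\Rightarrow\sup_\Theta\mathcal G(\theta)^2$. Here $\mathcal G$ is a continuous centered Gaussian process with covariance $E[\phi^*_\theta\phi^*_{\tilde\theta}]/(s_\theta s_{\tilde\theta})$, which is the same under both DGPs. ■

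Before proving Theorem 2, we give two supplementary lemmas. The first is a coefficient inequality of a classical kind (see Mandelbrojt, 1952). We prove it because we need its constants to be uniform over sets of exponents.

**Lemma S1:** *Let $0<\eta<1$, and let $\Lambda$ be a set of positive integers with at most $\eta r$ elements in $[1,r]$ for every $r\geq 1$. Let $f(z)=\sum_{\ell\in\Lambda}a_\ell z^\ell$ be entire. Then for every $w\neq0$ and $\lambda\in\Lambda$,*

$$|a_\lambda||w|^\lambda\le2K_\eta^\lambda\max_{|t|\le2\pi\eta}|f(we^t)|,\qquad K_\eta:=(2e^2/\eta)^{2\eta}.$$

**Proof of Lemma S1:** Denote the maximum by $M$, and let

$$L(s):=\prod_{\ell\in\Lambda\setminus\{\lambda\}}(1-s^2/\ell^2)=\sum_{p\ge0}L_ps^{2p}.$$

The $j$th element of $\Lambda$ is at least $j/\eta$. Comparison with the product formula for $\sinh(\pi\eta s)/(\pi\eta s)$ gives $|L_p|\le(\pi\eta)^{2p}/(2p+1)!$.

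Put $\varphi(t):=f(we^t)$. By absolute convergence,

$$\sum_pL_p\varphi^{(2p)}(0)=\sum_{\ell\in\Lambda} a_\ell w^\ell L(\ell)=a_\lambda w^\lambda L(\lambda).$$

By Cauchy's estimates, the left side has modulus at most $M\sum_p4^{-p}\le2M$. It remains to show that $|L(\lambda)|\ge K_\eta^{-\lambda}$.

There are $N\le2\eta\lambda$ factors with $\ell\le2\lambda$. Each has modulus at least $|\ell-\lambda|/(2\lambda)$, and the $j$th closest such $\ell$ has $|\ell-\lambda|\ge j/2$. The modulus of their product is thus at least

$$\frac{N!}{(4\lambda)^N}\ge\Big(\frac N{4e\lambda}\Big)^N\ge\Big(\frac\eta{2e}\Big)^{2\eta\lambda},$$

because $x\mapsto(x/(4e\lambda))^x$ decreases on $[0,4\lambda]$.

For $\ell>2\lambda$ we have $1-\lambda^2/\ell^2\ge\exp(-2\lambda^2/\ell^2)$, and

$$\sum_{\ell\in\Lambda,\ \ell>2\lambda}\ell^{-2}\le\int_{2\lambda}^\infty2\eta r^{-2}\,dr=\eta/\lambda .$$

These factors therefore contribute at least $e^{-2\eta\lambda}$. Multiplying the two bounds completes the proof. ■

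The second lemma adapts the analytic continuation used in the theory of mean-periodic functions (Carleman, 1944; Schwartz, 1947).

**Lemma S2:** *Let $u$ be continuous on $\mathbb R$, with a finite limit at $-\infty$ and $|u(t)|\le Ce^{At}$ for $t\ge0$, where $A\geq0$. Suppose $\mu\ne0$ and $\int u(t+\log x)\mu(dx)=0$ for all $t$. Let $Z$ be the zero set of $\hat\mu$ in $0\le\operatorname{Re}s\le A$. Then*

$$H(s):=\int_0^\infty e^{-st}u(t)\,dt$$

*extends analytically from $\operatorname{Re}s>A$ to $\mathbb C\setminus Z$, and $|H(s)|\le C'/|\operatorname{Re}s|$ for $\operatorname{Re}s<0$.*

**Proof of Lemma S2:** Let $Z_\infty$ be the zero set of $\hat\mu$ in $\operatorname{Re}s\ge0$. It is closed and has no accumulation point in the open right half-plane. By Schwarz reflection, it contains no segment of the imaginary axis. Hence $\mathbb C\setminus Z_\infty$ is connected.

Let $\mathcal V$ be the Banach space, with the supremum norm, of continuous complex functions $v$ on $(-\infty,0]$ that have a finite limit at $-\infty$ and satisfy $\int v(t+\log x)\mu(dx)=0$ for $t\le0$. The shifts $T_av:=v(\cdot-a)$, $a\ge0$, form a strongly continuous contraction semigroup on $\mathcal V$. Denote its generator by $-D$, so that $Dv=v'$ whenever $v,v'\in\mathcal V$. For $\operatorname{Re}s<0$, the resolvent $(s-D)^{-1}$ exists and has norm at most $1/|\operatorname{Re}s|$.

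Let $s$ be a boundary point of the spectrum of $D$. Then $\operatorname{Re}s\geq0$, and there are unit vectors $v_r$ with $(s-D)v_r\to0$. Since

$$\frac{d}{da}\,e^{sa}T_av_r=e^{sa}T_a(s-D)v_r,$$

we have $\|T_av_r-e^{-sa}v_r\|\to0$ for each $a$. This norm is at most $2$. By the definition of $\mathcal V$, $\int T_{-\log x}v_r\,\mu(dx)=0$. Dominated convergence now gives $\hat\mu(s)v_r\to0$, so $s\in Z_\infty$.

The connected set $\mathbb C\setminus Z_\infty$ thus meets the resolvent set and avoids its boundary, so it lies in the resolvent set. Consequently, $\tilde H(s):=[(s-D)^{-1}u](0)$ is analytic on it and obeys the stated bound.

For $\operatorname{Re}s>A$, the function $w(t):=\int_0^\infty e^{-sa}u(t+a)\,da$ belongs to $\mathcal V$, by dominated convergence and Fubini's theorem. It satisfies $sw-w'=u$. Hence $\tilde H(s)=w(0)=H(s)$ whenever also $s\notin Z_\infty$. As $H$ is analytic throughout $\operatorname{Re}s>A$, the two functions together give the extension. ■

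**Proof of Theorem 2:** (i) We choose the circles in (a), choose the number of differentiations in (b), and compare the terms in (c).

(a) After a rotation, we may assume that $\tau_j=a_j+ib_j$ with distinct $a_j$. For large $Y>0$, put

$$z_j:=-a_j+i(Y-a_j^2/Y),\qquad\rho_j:=|z_j-\tau_j|.$$

Then

$$|z_j-\tau_\ell|^2=(a_j+a_\ell)^2-2a_j^2+(Y-b_\ell)^2+O(1/Y)=\rho_\ell^2-(a_j-a_\ell)^2+O(1/Y).$$

Fix $Y$ so large that all $\rho_j>0$ and $|z_j-\tau_\ell|<\rho_\ell$ whenever $j\ne\ell$. There are then $\theta>0$ and $0<\gamma<1$ such that the sets

$$W_j:=\{\tau_j+(z_j-\tau_j)e^t:|t|\le\theta\}$$

satisfy $|z-\tau_\ell|\le\gamma\rho_\ell$ for $z\in W_j$ and $\ell\ne j$. Since $K_\eta\to1$ as $\eta\downarrow0$, we can choose $0<\eta<1$ with

$$2\pi\eta\le\theta\qquad\text{and}\qquad2\sum_{\lambda\ge1/\eta}(\gamma K_\eta)^\lambda\le\frac1m,\tag{2}$$

where the sum is over integers.

(b) Let $S$ be the union of the sets of exponents of $g_1,\dots,g_m$. It has density zero, so $\#(S\cap[0,r])-\eta r/2$ attains a maximum over the integers $r\ge0$, say at $r=N-1$. (García-Marco and Koiran use a similar selection.) Hence

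$$\#(S\cap[N,N+r])\le\eta(r+1)/2,\qquad r=0,1,2,\dots$$

In particular, $N\notin S$, and the count is at most $\eta r$ for $r\ge1$. The derivatives $g_j^{(N)}$ therefore satisfy the hypothesis of Lemma S1, and all their exponents are at least $1/\eta$.

(c) Let $M_j:=\max_{z\in W_j}|g_j^{(N)}(z-\tau_j)|$. Lemma S1 with $w=z_\ell-\tau_\ell$, together with (2), gives

$$\max_{|\zeta|\le\gamma\rho_\ell}|g_\ell^{(N)}(\zeta)|\le M_\ell/m .$$

Evaluating $\sum_\ell g_\ell^{(N)}(z-\tau_\ell)=0$ on $W_j$ yields $M_j\le m^{-1}\sum_{\ell\ne j}M_\ell$. Taking $j$ with $M_j$ largest shows that every $M_j$ is zero. Each $W_j$ has interior points, so $g_j^{(N)}\equiv0$.

(ii) We transform the relation in (a), continue it analytically in (b), and solve it in (c).

(a) By translating $x$, we may assume that all $\tau_j>0$. Choose an integer $A\ge0$ with $|g_j(x)|\le C(1+x)^A$, and define

$$u_j(t):=\int_0^\infty g_j(e^ty)e^{-y}\,dy=\xi\int_0^\infty g_j(x)e^{-\xi x}\,dx,\qquad\xi:=e^{-t}.$$

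Each $u_j$ satisfies the hypotheses of Lemma S2, with a measure that annihilates $g_j$. Let $H_j$ and $Z_j$ be the resulting function and zero set.

The function $\sum_jg_j(x-\tau_j)1\{x\ge\tau_j\}$ is bounded and compactly supported, so its Laplace transform is entire in $\xi$. Multiplying that transform by $\xi$ gives

$$\sum_j\exp(-\tau_je^{-t})u_j(t)=\sum_{p\ge1}b_pe^{-pt}$$

for some coefficients with $\sum_p|b_p|<\infty$. We multiply by $e^{-st}$ and integrate over $t>0$. For $\operatorname{Re}s>A$, this yields

$$\sum_{j=1}^m\sum_{p\ge0}\frac{(-\tau_j)^p}{p!}H_j(s+p)=\sum_{p\ge1}\frac{b_p}{s+p}.\tag{3}$$

(b) Let $\Omega$ be the complement of $(\{0\}\cup Z_1\cup\dots\cup Z_m)+\mathbb Z$. The removed set is closed, because the $Z_j$ are closed and lie in a vertical strip. It has no accumulation point off the lines $\operatorname{Re}s\in\mathbb Z$. On each of these lines it is a finite union of closed nowhere dense subsets. Thus $\Omega$ is open, dense, and connected.

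Both sides of (3) converge locally uniformly on $\Omega$, since each $H_j$ is bounded on $\operatorname{Re}s\ge A+1/4$. By the identity theorem, (3) holds on $\Omega$.

(c) Let $z\in\Omega$ with $|\operatorname{Re}z|<3/4$. For an integer $N\ge1$, put $s=z-N$ and $p=N+\ell$ in (3). This gives

$$\sum_{j=1}^m\sum_{\ell=0}^A\frac{(-\tau_j)^{N+\ell}}{(N+\ell)!}H_j(z+\ell)=\frac{b_N}z+R_N(z).\tag{4}$$

The remainder $R_N$ collects three kinds of terms:

* those with $\ell\le-1$, for which $\operatorname{Re}(z+\ell)<-1/4$;
* those with $\ell\ge A+1$, for which $\operatorname{Re}(z+\ell)>A+1/4$;
* the fractions with $p\ne N$, whose denominators exceed $1/4$ in modulus.

By Lemma S2, $R_N$ is therefore analytic and bounded on the whole strip $|\operatorname{Re}z|<3/4$.

The $m(A+1)$ coefficients on the left of (4) are linearly independent as sequences in $N$. Indeed, after multiplication by $(N+A)!$, the $(j,\ell)$ coefficient is $(-\tau_j)^N$ times a polynomial in $N$ of exact degree $A-\ell$, and the $\tau_j$ are distinct and nonzero.

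We may thus select $m(A+1)$ values of $N$ for which (4) is a nonsingular linear system. Its matrix does not depend on $z$. Solving it gives constants $r_{j\ell}$ such that $H_j(z+\ell)-r_{j\ell}/z$ extends to a bounded analytic function on the strip.

It follows that

$$H_j(s)-\sum_{\ell=0}^A\frac{r_{j\ell}}{s-\ell}$$

has a bounded analytic extension to each of the regions $\operatorname{Re}s<-1/2$, $|\operatorname{Re}s-\ell|<3/4$ for $0\le\ell\le A$, and $\operatorname{Re}s>A+1/2$. These extensions agree on overlaps, because $\Omega$ is dense. They define a bounded entire function that tends to zero as $s\to+\infty$. By Liouville's theorem, it vanishes.

Hence $u_j(t)=\sum_\ell r_{j\ell}e^{\ell t}$ for $t\ge0$. The Laplace transform of $g_j$ therefore equals $\sum_\ell r_{j\ell}\xi^{-\ell-1}$ for $0<\xi\le1$, and by analyticity for all $\xi>0$. Thus $g_j(x)=\sum_\ell r_{j\ell}x^\ell/\ell!$. ■

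**Proof of Lemma 2:** The terms of (1) have centers $\pm q$, $\pm p$, and $\pm(p+q)$. These are distinct if $p\ne q$. If $p=q$, we combine the terms that share a center, which does not affect the two terms in $f_b$. In either case, (1) takes the form $\sum_jg_j(x-\tau_j)=0$ with distinct $\tau_j$. Both $g_j(x)$ and $g_j(-x)$ are in $\mathcal D$, because $f_a,f_b,f_c$ are even or odd and $\mathcal D$ is a vector space.

Under A2, the $g_j$ are entire with Fabry gaps by Lemma 1(iii), and the identity extends to $\mathbb C$. Theorem 2(i) shows that they are polynomials.

Under A2′, we apply Theorem 2(ii) to the identity and to its mirror image. Each $g_j$ is then a polynomial on each half-line. Near $x=\tau_j$, all the other terms of the identity are polynomials, so the two pieces of $g_j$ are the same polynomial. ■

**Proof of Theorem 3:** (i) Suppose $\mathcal B(\Psi)$ contains four points, or three that are not equally spaced. By Lemmas 1(ii) and 2, there are two centers of symmetry, say $a<b$. Writing $\equiv$ for equality up to a polynomial, we have

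$$\Psi(x)\equiv-\varepsilon_a\Psi(2a-x)\equiv\varepsilon_a\varepsilon_b\Psi(x+2(b-a)).\tag{5}$$

With $L:=4(b-a)$, it follows that $\Psi(x+L)-\Psi(x)$ is a polynomial. Every polynomial has the form $Q(x+L)-Q(x)$ for some polynomial $Q$. Then $\Psi-Q$ is periodic, contrary to hypothesis.

(ii) By Lemma 1, adding a polynomial does not change the blind set. We may therefore take $\Psi$ to be periodic with mean zero. The blind set is invariant under translation by $T$, so each blind $c$ lies between two others. By Lemma 2, some $\Psi_c^\varepsilon$ is a polynomial. Being periodic with mean zero, it vanishes.

If $a$ and $b$ are blind, (5) consequently holds with equality, so $b-a\in(T/4)\mathbb Z$. Also, $\Psi^\varepsilon_{c\pm T/2}(x)=\Psi_c^\varepsilon(x+T/2)$, so the blind set is invariant under translation by $T/2$. Only the stated sets have both properties. ■

**Proof of Corollary 1:** (i) By Theorem 3, any three blind biases lie in an arithmetic progression, whereas $0$, $1$, and $\sqrt2$ do not.

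(ii) The first claim follows from Lemma 1, and the second from the argument following (5). ■

**Proof of Theorem 4:** The exponential generating functions of $B_r(z)$ and $E_r(z)$ are $te^{zt}/(e^t-1)$ and $2e^{zt}/(e^t+1)$. Cauchy's estimates on $|t|=1$ bound both polynomials by $Cr!\,e^{|z|}$, so $F$ and $G$ are entire. The generating functions also give

$$B_r(1-x)=(-1)^rB_r(x),\qquad B_r(x+1)-B_r(x)=rx^{r-1},$$

$$E_r(1-x)=(-1)^rE_r(x),\qquad E_r(x+1)+E_r(x)=2x^r .$$

Hence $F(1-x)=F(x)$, $G(1-x)=-G(x)$, and

$$F_1^-(x)=-F_0^-(x)=\sum_{j\ge2}\frac{r_jx^{r_j-1}}{(r_j!)^2},\qquad G_1^-(x)=G_0^-(x)=\sum_{j\ge2}\frac{2x^{r_j+1}}{((r_j+1)!)^2}.$$

These two series have disjoint infinite sets of exponents, with summable reciprocals. Thus, for $\Psi=F$ and for $\Psi=F+G$, the functions $\Psi_0^-$ and $\Psi_1^-$ belong to $\mathcal D$ and are not polynomials.

It follows that $0$ and $1$ are blind. By Lemma 2, neither lies between two blind biases, so $\mathcal B(\Psi)\subset[0,1]$. By Theorem 3, the only other possible blind bias is $1/2$, and by Lemma 2 it would have to be a center of symmetry.

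For $F$ it is one, since $F_{1/2}^-=0$. For $F+G$ it is not, since neither $(F+G)^+_{1/2}(x)=2F(\frac12+x)$ nor $(F+G)^-_{1/2}(x)=2G(\frac12+x)$ is a polynomial. This proves the first claim.

In the second claim, necessity is Theorem 3. For sufficiency, Lemma 1(ii) shows that an affine change of the argument of $\Psi$ transforms $\mathcal B(\Psi)$ affinely. All the listed sets therefore arise from $\exp$, the logistic CDF, $F+G$, $F$, and $\sin$. ■
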